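# On the Reliability of Almost-Fixed-Length Channel Codes with a Short Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** An almost-fixed-length feedback code of rate $R$ stops by a nominal time $\ell$ except with probability $e^{-\gamma\ell}$ (vanishing probability if $\gamma=0$), and always stops by a deadline $K\ell$. Lalitha and Javidi bounded its error exponent using a code that restarts at time $\ell$. We construct one encoder that serves both decoding times. For $\gamma=0$ and every discrete memoryless channel it achieves $\min\{C_1(1-R/C),\,KE_r(R/K)\}$, which is optimal when $R/K$ exceeds the critical rate. For channels with positive transition probabilities, we obtain the optimal exponent at the same rates for all sufficiently small $\gamma>0$. For positive binary-input symmetric channels, we determine it for all $0<R<C$, $\gamma\ge0$ and $K\ge1$, and find the shortest deadline at which Burnashev's exponent is attained.

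## I. Introduction

With noiseless feedback and a constraint on the mean decoding time, the best error exponent of a discrete memoryless channel (DMC) is Burnashev's exponent $E_B(R)=C_1(1-R/C)$ [2]. Lalitha and Javidi [1] showed that little variability in the decoding time is needed to reach it. Their codes rarely run past time $\ell$ and never run past time $K\ell$. Their main coding theorem [1, Theorem 1] gives the exponent

$$\min\Big\{E_B(R),\ (K-1)E_r\Big(\frac{R}{K-1}\Big)\Big\},\tag{1}$$

where $E_r$ is the random coding exponent. This equals $E_B(R)$ at all rates once $K\ge1+C_1/E_r(0)$.

The factor $K-1$ appears because the code discards its first $\ell$ outputs when it fails to stop. Keeping them is not straightforward. To stop at time $\ell$, the encoder should signal at capacity and then confirm a single message. To do well at time $K\ell$, it should keep separating the unlikely messages, generally with a different input distribution. Can one encoder be optimal for both tasks? We show that in a wide range of cases it can.

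**Example 1.** Take the binary symmetric channel (BSC) with crossover probability $0.2$. At $R=0.15$ nats and $K=3$, the bound (1) is about $0.066$, and the incremental redundancy bound of [4] is about $0.046$. The sufficient deadline factor $1+C_1/E_r(0)$ is about $8.89$. Section III gives the optimal values.

Our contributions are the following.

- For every DMC we replace $K-1$ by $K$ in (1). The resulting exponent is optimal when $R/K$ exceeds the critical rate (Theorem 1).
- For every DMC with positive transition probabilities, we find the optimal exponent at those rates when running past $\ell$ must have probability at most $e^{-\gamma\ell}$, for all small enough $\gamma>0$ (Theorem 2).
- For positive binary-input symmetric channels, we find the optimal exponent for all $R$, $\gamma$ and $K$ (Theorem 3), and the least $K$ that allows Burnashev's exponent (Corollary 1).

### A. Related Work

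Besides [1], the closest result is due to Gopala, Nam and El Gamal [4]. They obtain the deadline term $KE_r(R/K)$, but with Forney's decision feedback exponent [5] in place of Burnashev's.

Each constraint has also been studied alone. Without a deadline, the problem is errors-and-erasures decoding with feedback, for which Nakiboğlu and Zheng [6] give inner and outer bounds. With $K=1$ it is fixed-length feedback coding, whose reliability Zong [7] recently characterized for all DMCs, through a limiting game in the positive case. We claim no novelty for these end cases. Our subject is meeting both constraints with one code.

Our converse is the straight-line argument of [10], as extended in [6], combined with the feedback sphere-packing bound [8] and Berlekamp's bounds for two and three messages [9]. The encoder also draws on earlier ideas:

- confirmation of a leading message [3], [13], and matching of a tilted posterior [11], [12];
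- Arimoto's variational form of Gallager's function [16];
- tracking a few messages individually and the others in bulk, which also appears in [7];
- Blackwell's method for meeting several objectives at once [14], in its exponential weights form [15].

*Notation.* Logarithms are natural, $H$ is entropy, and $D(\cdot\|\cdot)$ is divergence. The entries of a vector $z$ in decreasing order are $z_{(1)}\ge z_{(2)}\ge\cdots$.

Section II defines the codes, Section III states the results, and Section IV concludes. Proofs are in the Appendix.

## II. Types of Channel Codes

Consider a DMC with finite alphabets $\mathcal X,\mathcal Y$, transition probabilities $P_x(y)$ and capacity $C>0$. Outputs that no input can produce are removed. Let $C_1=\max_{x,x'}D(P_x\|P_{x'})$. The channel is *positive* if all $P_x(y)>0$, or equivalently if $C_1<\infty$. Define

$$g_\rho(Q,y)=\Big(\sum_xQ(x)P_x(y)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_0(\rho)=\max_Q\Big[-\log\sum_yg_\rho(Q,y)\Big],$$

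$$\mu(s)=\max_{x,x'}\Big[-\log\sum_yP_x(y)^{1-s}P_{x'}(y)^s\Big],$$

for $\rho\ge0$ and $0\le s\le1$. Let $Q_\rho$ attain $E_0(\rho)$. Write $\hat E_0$ and $\hat\mu$ for the concave envelopes, that is, the infima of the affine majorants.

The bracketed functions are concave in $\rho$ and $s$, and $E_0$ is nondecreasing [17]. On a positive channel, $E_0(\rho)/\rho\uparrow C$ as $\rho\downarrow0$, and $\mu(s)/s\uparrow C_1$ as $s\downarrow0$. Expanding the square in $g_1$ gives $E_0(1)\le\mu(1/2)$.

A channel is *binary-input symmetric* (BMS) if $\mathcal X=\{0,1\}$ and an involution of $\mathcal Y$ exchanges $P_0$ and $P_1$. On a positive BMS channel:

- $Q_\rho$ can be taken uniform;
- $\mu$ is strictly concave and symmetric about $1/2$;
- $E_0$ is strictly concave and increases to $\mu(1/2)$.

For such a channel define $\rho^*$ by $E_0(\rho^*)=\mu(1/3)$.

### A. Fixed-Length Feedback Channel Codes

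**Definition 1.** A feedback code has a uniform message $W\in\{1,\dots,M\}$, common randomness $U$, inputs $X_t=f_t(U,W,Y^{t-1})$, a stopping time $\tau$ of $(U,Y^t)$, and an estimate $\hat W$ computed from $(U,Y^\tau)$. Its error probability is $\epsilon=\mathsf P(\hat W\ne W)$. It has *fixed length* $n$ if $\tau=n$.

Put

$$E_r(r)=\max_{0\le\rho\le1}[E_0(\rho)-\rho r],\qquad E_{sp}(r)=\sup_{\rho\ge0}[E_0(\rho)-\rho r].$$

The critical rate $R_{cr}$ is the least rate above which $E_r=E_{sp}$. Let $R_\infty=\inf\{r:E_{sp}(r)<\infty\}$. Then $R_\infty\le R_{cr}$, and $R_\infty=0$ for positive channels.

**Fact 1** ([8, Theorem 3]). *Fix $r>R_\infty$. Feedback codes of fixed length $n$ with $M\ge e^{nr}$ have $\epsilon\ge e^{-nE_{sp}(r)-o(n)}$. The same holds for list decoding with a fixed list size.*

**Fact 2** (straight-line bound; see [9], [10]). *On a positive BMS channel, for each $r>0$, feedback codes of fixed length $n$ with $M\ge e^{nr}$ have $\epsilon\ge e^{-nE_{sl}(r)-o(n)}$, where*

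$$E_{sl}(r)=\max_{0\le\rho\le\rho^*}[E_0(\rho)-\rho r].$$

Fact 2 is usually stated for the BSC, so Appendix E includes a proof.

### B. Variable-Length Feedback Channel Codes

**Fact 3** ([2]). *For $0<R<C$, the best value of $\liminf_\ell(-\ell^{-1}\log\epsilon)$ among codes with $M\ge e^{\ell R}$ and $\mathbb E\tau\le\ell$ is $E_B(R)=C_1(1-R/C)$.*

### C. Almost-Fixed-Length Feedback Channel Codes

**Definition 2** ([1]). Let $\gamma>0$ and $K\ge1$. The pair $(R,E)$ is $(\gamma,K)$-*achievable* if, for every $\delta>0$ and all large $\ell$, some feedback code satisfies

$$M\ge e^{\ell R},\qquad\epsilon\le e^{-\ell(E-\delta)},\qquad\mathsf P(\tau>\ell)\le e^{-\gamma\ell},\qquad\tau\le K\ell .$$

For $\gamma=0$ the third condition is replaced by $\mathsf P(\tau>\ell)\le\delta$. The reliability $\mathcal E(R,\gamma,K)$ is the supremum of the achievable $E$. It is nonincreasing in $\gamma$.

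**Remark 1.** We allow real $K$. The convention at $\gamma=0$ is needed because $\mathsf P(\tau>\ell)\le1$ is no constraint, and Burnashev's converse would not apply under it. The codes behind (1) can be chosen to satisfy this convention.

## III. Rate-Reliability of Almost-Fixed-Length Feedback Codes

Throughout, $0<R<C$ and $K\ge1$.

### A. Achievability: One Encoder for Two Decoding Times

Let $\varepsilon_t=1-\max_m\mathsf P(W=m\mid Y^t)$ be the posterior error probability. Our encoder controls two fractional moments of $\varepsilon_t$, one for each decoding time.

**Definition 3.** For $i=1,2$, let $\rho_i>0$, $0<s_i\le1/2$ and $\beta_i=E_0(\rho_i)$. For a probability vector $\lambda=(\lambda_1,\lambda_2)$, write $\rho_\lambda,s_\lambda,\beta_\lambda$ for the corresponding averages. The pairs $(\rho_1,s_1)$ and $(\rho_2,s_2)$ are *compatible* if one of the following holds.

- **(A)** $\rho_1,\rho_2\le1$, and for every $\lambda$ we have $E_0(\rho_\lambda)\ge\beta_\lambda$ and $\mu(s)\ge\beta_\lambda$ for all $s\in[s_\lambda,1/2]$.
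- **(B)** The channel is BMS, and $s_i\le1/3$ and $\mu(s_i)=\beta_i$ for $i=1,2$.

**Proposition 1.** *Fix a positive DMC and two compatible pairs. There is a constant $c$ such that, for all $M,N\ge2$, some deterministic feedback encoder with $M$ messages satisfies*

$$\mathbb E[\varepsilon_t^{s_i}]\le M^{\rho_i}\exp\big(-t\beta_i+c\sqrt N\log N\big)\qquad(t\le N,\ i=1,2).\tag{2}$$

The proof is in Appendix B. We combine this encoder with Forney's threshold rule [5]. The receiver stops at time $\ell$ if $\varepsilon_\ell$ is below a threshold, and otherwise waits until the deadline. In both cases it outputs the most likely message.

**Proposition 2.** *In the setting of Proposition 1, if $0<\gamma<\beta_1-\rho_1R$, then*

$$\mathcal E(R,\gamma,K)\ge\min\Big\{\gamma+\frac{\beta_1-\rho_1R-\gamma}{s_1},\ K\beta_2-\rho_2R\Big\}.$$

The proof is in Appendix C. To state the optimized bounds, define for a positive channel

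$$F(R,\gamma)=\gamma+\sup_{\rho>0,\ 0<s\le1/3}\frac{\min\{E_0(\rho),\mu(s)\}-\rho R-\gamma}{s}.\tag{3}$$

Appendix G shows that $F(R,0)=E_B(R)$.

**Theorem 1** ($\gamma=0$). *For every DMC,*

$$\mathcal E(R,0,K)\ge\min\{E_B(R),\ KE_r(R/K)\}.$$

*Equality holds if $R/K>R_{cr}$, and also if $KE_r(R/K)\ge E_B(R)$.*

**Theorem 2** (small $\gamma>0$). *Every positive DMC has a constant $\gamma_0>0$, independent of $R$ and $K$, such that for $0<\gamma<\min\{\gamma_0,E_r(R)\}$,*

$$\min\{F(R,\gamma),KE_r(R/K)\}\le\mathcal E(R,\gamma,K)\le\min\{F(R,\gamma),KE_{sp}(R/K)\}.$$

*In particular, the bounds coincide if $R/K>R_{cr}$.*

**Theorem 3** (symmetric channels). *For every positive BMS channel,*

$$\mathcal E(R,\gamma,K)=\begin{cases}\min\{F(R,\gamma),\ KE_{sl}(R/K)\},&0\le\gamma<E_{sl}(R),\\ E_{sl}(R),&\gamma\ge E_{sl}(R).\end{cases}$$

**Corollary 1.** *On a positive BMS channel, $\mathcal E(R,0,K)=E_B(R)$ if and only if*

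$$K\ge\min_{0<\rho\le\rho^*}\frac{E_B(R)+\rho R}{E_0(\rho)}.\tag{4}$$

*This holds for all $0<R<C$ if and only if*

$$K\ge\frac{C_1}{E_0(\min\{\rho^*,C_1/C\})}.$$

These results are proved in Appendices F–H.

**Remark 2.** Theorem 1 strictly improves (1) whenever (1) is below $E_B(R)$. On any positive DMC, it shows that (4) with the range $0<\rho\le1$ suffices for Burnashev's exponent. This threshold tends to $1$ as $R\uparrow C$, whereas (1) vanishes for $1<K\le1+R/C$.

**Example 1 (Revisited).** Here $C\approx0.1927$, $C_1\approx0.8318$, $\mu(1/3)\approx0.1967$ and $E_0(C_1/C)\approx0.1781$. Theorem 3 gives $\mathcal E(0.15,0,3)\approx0.167$. By Corollary 1, the least $K$ that gives Burnashev's exponent at all rates is about $4.67$.

### B. Converse for Almost-Fixed-Length Feedback Codes

The second assertion below is a dual form of the outer bound of [6], stated for an arbitrary fixed-length converse.

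**Proposition 3.** *Let the DMC be positive, and let $\bar E:(0,\infty)\to[0,\infty)$ be convex. Suppose that, for every $r>0$, feedback codes of fixed length $n$ with $M\ge e^{nr}$ have $\epsilon\ge e^{-n\bar E(r)-o(n)}$. If $(R,E)$ is $(\gamma,K)$-achievable, then $E\le K\bar E(R/K)$. If also $E>\gamma>0$, there are $\rho\ge0$ and $s\in(0,1]$ such that*

$$E\le\gamma+\frac{\beta-\rho R-\gamma}{s},\qquad\beta=\min\Big\{\hat\mu(s),\ \inf_{r>0}[\bar E(r)+\rho r]\Big\}.\tag{5}$$

The proof is in Appendix D.

**Remark 3.** On channels with zeros the two constraints can conflict, so the reliability is not always the minimum of the two single-constraint exponents.

Let $\mathcal X=\mathcal Y=\{0,1\}\cup\mathcal Z$ with $|\mathcal Z|=64$. Inputs $0$ and $1$ are noiseless. An input $z\in\mathcal Z$ produces $z,0,1$ with probabilities $\frac12,\frac14,\frac14$. Take $R=\log4$. Repeating each letter of $\mathcal Z$ until it arrives gives zero error and a positive exponent for $\mathsf P(\tau>\ell)$. Sending bits gives zero error at fixed length $2\ell$. Nevertheless, $\mathcal E(R,\gamma,K)<\infty$ whenever $2<K<3$ and $\gamma>(K-2)\log2$.

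To see this, pad a deterministic zero-error code to length $N=\lfloor K\ell\rfloor$. Let message $m$ be able to produce $n_m$ binary words, so that $\sum_mn_m\le2^N$. A binary word produced with $k$ inputs from $\mathcal Z$ has probability $4^{-k}$, and $\sum2^{-k}=1$ over the words of one message. By the Cauchy–Schwarz and Jensen inequalities, the output is binary with probability at least $M^{-1}\sum_m1/n_m\ge M2^{-N}$. At most $2^\ell$ messages can be decoded from binary outputs by time $\ell$. Hence

$$\mathsf P(\tau>\ell)\ge2^{-(K-2)\ell}-2^{-\ell}\gg e^{-\gamma\ell}.$$

An admissible code therefore has nonzero error, and so error at least $4^{-N}/M$, for most values of $U$. Since $\epsilon\le1/2$ forces $M\le2|\mathcal Y|^N$, its exponent is finite.

## IV. Conclusion and Future Work

Wherever the bounds of Theorems 1–3 meet, one code is as reliable at the nominal time as if there were no deadline, and as reliable at the deadline as the best fixed-length code. We have not determined $\mathcal E$ for all channels and parameters. For a general DMC, a gap remains when $R/K$ is below the critical rate and the deadline term is active. Large $\gamma$ on general positive channels, and $\gamma>0$ on channels with zeros, are also not covered. Remark 3 shows that the latter case needs a formula of a different form.

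## Appendix

### A. A Soft Maximum

Fix $\eta>0$ and a nonempty closed convex set $\mathcal C$ of probability vectors on $\{1,\dots,J\}$. For a positive vector $z$, define

$$\log S_{\mathcal C}(z)=\max_{w\in\mathcal C}\Big[\sum_jw_j\log z_j+\frac{H(w)}\eta\Big].$$

Call the maximizer the *weights* of $z$. The function $S_{\mathcal C}$ is nondecreasing and homogeneous of degree one.

**Lemma 1.** *The weights $w$ minimize $D(w\|p)$ over $\mathcal C$, where $p_j\propto z_j^\eta$. If $|\log(z'_j/z_j)|\le d$ for all $j$, then*

$$S_{\mathcal C}(z')\le e^{\eta d^2/2}\,S_{\mathcal C}(z)\prod_j(z_j'/z_j)^{w_j}.$$

*Proof.* The bracket equals $\eta^{-1}[\log\sum_jz_j^\eta-D(w\|p)]$, which proves the first claim. For $w'\in\mathcal C$, the Pythagorean inequality [18, Theorem 11.6.1] gives $D(w'\|p)\ge D(w'\|w)+D(w\|p)$. With $d_j=\log(z_j'/z_j)$, it follows that

$$\log\frac{S_{\mathcal C}(z')}{S_{\mathcal C}(z)}\le\max_{w'}\Big[\sum_jw_j'd_j-\frac{D(w'\|w)}\eta\Big]\le\frac1\eta\log\sum_jw_je^{\eta d_j}.$$

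By Hoeffding's lemma, the last expression is at most $\sum_jw_jd_j+\eta d^2/2$. ∎

Write $S$ when $\mathcal C$ is the whole simplex. For $0<s\le1/2$, write $S_s$ when $\mathcal C=\{w:w_j\le1-s\text{ for all }j\}$. Then

$$z_{(1)}\le S(z)\le J^{1/\eta}z_{(1)},\qquad z_{(1)}^{1-s}z_{(2)}^s\le S_s(z)\le S(z).\tag{6}$$

### B. Proof of Proposition 1

Put $\eta=N^{-1/2}$, $J=2N^2+2$ and $\kappa=\min_{x,y}P_x(y)$. Constants in $O(\cdot)$ depend only on the channel and the two pairs. Under (B), relabel so that $\rho_1\le\rho_2$. Then $\beta_1\le\beta_2$ and $s_1\le s_2$.

**Step 1: the state.** All state variables are functions of the past outputs. Let $L_m=\mathsf P(y^t\mid W=m)$. Each message either lies in a *pool* or occupies one of $J$ *slots*. The state includes two numbers $B_1,B_2>0$ and, for each pool message, two *loads* $u_m,\pi_m$.

- Under (A), $u_m>0$ is a free variable and $\pi_m=L_m\,S(u_m^{-\rho_1}/B_1,\ u_m^{-\rho_2}/B_2)$.
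- Under (B), $u_m=(L_m/B_1)^{1/(1+\rho_1)}$ and $\pi_m=(L_m/B_2)^{1/(1+\rho_2)}$.

We maintain the invariant

$$\sum_{\rm pool}u_m\le1,\qquad\sum_{\rm pool}\pi_m\le1,\qquad\text{and, under (B), }B_1\le B_2.\tag{7}$$

In both cases it implies

$$\sum_{\rm pool}L_m\le B_i\qquad(i=1,2).\tag{8}$$

Initially all messages are in the pool and $B_i=2^{1/\eta}M^{1+\rho_i}$. Under (A) we start with $u_m=1/M$. Thus (7) holds at time zero.

Before each channel use, every pool message with a load above $1/N$ moves permanently to an empty slot. At most $2N$ messages move each time, so at least two slots always stay empty.

**Step 2: moves of the pool.** A *move with factors* $b_1,b_2$ assigns inputs to the pool so that, after every output $y$, (7) holds with new numbers

$$B_i'\le B_i\,b_i(y)\,e^{O(\eta)}.$$

We use the following rounding argument. Suppose $0\le a_m\le1/N$ and $\sum a_m\le1$. If the $X_m$ are independent and the $\phi_m$ are uniformly bounded, then $\sum a_m\phi_m(X_m)$ has variance $O(\eta^2)$. Given $2|\mathcal Y|$ such sums with means at most one, Chebyshev's inequality provides a realization for which all of them are at most $1+O(\eta)$.

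There are three moves, each with $|\log b_i|=O(1)$.

*(M1) For any input $x$, there is a move with $b_i=P_x$.* The whole pool sends $x$, and the loads do not change.

*(M2) Under (A), there is a move with $b_i=e^{-\beta_i}r$ for some function $r\ge\kappa$ with $\sum_yr(y)\le1$.* Let $\lambda(m)$ be the weights of the soft maximum in $\pi_m$. Put $\rho(m)=\rho_{\lambda(m)}$, $\beta(m)=\beta_{\lambda(m)}$ and $G_m(y)=g_{\rho(m)}(Q_{\rho(m)},y)\in[\kappa,1]$. Define

$$r(y)=\sum_{\rm pool}\pi_me^{\beta(m)}G_m(y)+\frac{1-\sum_{\rm pool}\pi_m}{|\mathcal Y|}.$$

Then $r\ge\kappa$. Also $\sum_yr(y)\le1$, because $E_0(\rho(m))\ge\beta(m)$.

Draw $X_m\sim Q_{\rho(m)}$ independently. For a fixed $y$, let

$$\xi_m=\big(P_{X_m}(y)/G_m(y)\big)^{1/(1+\rho(m))}\in[\kappa,1/\kappa].$$

This variable has mean one. Replace $u_m$ by $u_m\xi_m$, and $B_i$ by $B_ie^{-\beta_i}r(y)$. By Lemma 1, the new second load is at most

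$$e^{O(\eta)}\pi_mP_{X_m}(y)\,\xi_m^{-\rho(m)}\frac{e^{\beta(m)}}{r(y)}=e^{O(\eta)}\pi_m\xi_m\frac{e^{\beta(m)}G_m(y)}{r(y)}.$$

Apart from the factor $e^{O(\eta)}$, both load totals have mean at most one. Rounding gives inputs for which both totals are at most $e^{O(\eta)}$ for every $y$. Dividing all $u_m$ by a factor $e^{O(\eta)}$, and then multiplying both $B_i$ by a factor $e^{O(\eta)}$, restores (7).

*(M3) Under (B), for any $Q$, there is a move with $b_i=g_{\rho_i}(Q,\cdot)$.* Draw $X_m\sim Q$ independently and replace $B_i$ by $B_ib_i(y)$. The $i$th load is multiplied by $(P_{X_m}(y)/b_i(y))^{1/(1+\rho_i)}$, which has mean one. Round, and enlarge each $B_i$ by a factor $e^{O(\eta)}$. Finally replace $B_1$ by $\min\{B_1,B_2\}$. This preserves (7), because $L_m\le B_2$ and $\rho_1\le\rho_2$.

**Step 3: the potential.** Define $Z_i\in(0,\infty)^J$ as follows. Its entry is $L_m$ at a slot holding $m$, and $B_i$ at an empty slot. Put

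$$\Phi_i=e^{t\beta_i}M^{-1-\rho_i}S_{s_i}(Z_i),\qquad\Psi=S(\Phi_1,\Phi_2).$$

Initially $\Psi\le(4J)^{1/\eta}$ by (6). By (8), filling a slot does not increase $\Psi$.

After the slots have been filled, let $\nu$ be the weights of $(\Phi_1,\Phi_2)$, and let $w^{(i)}$ be the weights of $Z_i$ in $S_{s_i}$. Let $\theta_i$ be the total $w^{(i)}$-weight of the empty slots. For occupied slots $a$, define

$$w_a=\sum_i\nu_iw_a^{(i)}\le1-s_\nu.$$

Also put $v_i=\nu_i\theta_i$ and $v=v_1+v_2=1-\sum_aw_a$.

Suppose slot $a$ sends $x_a$ and the pool makes a move with factors $b_i$. Apply Lemma 1 to each $\Phi_i$ and then to $\Psi$. The new potential satisfies

$$\sum_y\Psi'(y)\le\Psi\,e^{\beta_\nu+O(\eta)}\,\Gamma,\qquad\Gamma=\sum_y\prod_aP_{x_a}(y)^{w_a}\prod_ib_i(y)^{v_i}.\tag{9}$$

**Step 4: the inputs can be chosen so that $\Gamma\le e^{-\beta_\nu}$.** There are four cases.

*(A), with some $w_a>1/2$.* Choose $x,x'$ attaining $\mu(1-w_a)$. Slot $a$ sends $x$, and all other messages send $x'$, the pool using (M1). Since $s_\nu\le1-w_a<1/2$, we get $\Gamma=e^{-\mu(1-w_a)}\le e^{-\beta_\nu}$.

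*(A), with all $w_a\le1/2$.* Use (M2), and draw the $x_a$ independently from $Q_1$. Jensen's inequality gives $\mathbb E[P_{x_a}(y)^{w_a}]\le g_1(Q_1,y)^{w_a}$. By Hölder's inequality,

$$\mathbb E\Gamma\le e^{-\sum_iv_i\beta_i}\sum_yg_1(Q_1,y)^{1-v}r(y)^v\le e^{-\sum_iv_i\beta_i-(1-v)E_0(1)}.$$

This is at most $e^{-\beta_\nu}$, because $1-v=\sum_i(\nu_i-v_i)$, $v_i\le\nu_i$ and $E_0(1)\ge\beta_i$. Fix a realization with $\Gamma\le\mathbb E\Gamma$.

*(B), with $v<1/2$.* Regard the pool as one item of weight $v$, and each occupied slot as an item of weight $w_a$. Every weight is at most $1-s_\nu$. Some set of items then has total weight $\omega\in[s_\nu,1-s_\nu]$. Indeed, take one item of weight at least $s_\nu$ if there is one. Otherwise add items until the total first reaches $s_\nu$, at which point it is below $2s_\nu\le1-s_\nu$.

Let this set send $1$ and the remaining items send $0$. Then $\Gamma=e^{-\mu(\omega)}$. Symmetry and concavity give $\mu(\omega)\ge\mu(s_\nu)\ge\beta_\nu$.

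*(B), with $v\ge1/2$.* All slots send $0$, and the pool uses (M3) with $Q(1)=1/(2v)$. Let $Q_u$ be the uniform distribution. The arithmetic–geometric mean inequality, applied after taking the power $1/(1+\rho_i)$, gives

$$P_0(y)^{1-v}g_{\rho_i}(Q,y)^v\le g_{\rho_i}(Q_u,y).$$

By Hölder's inequality,

$$\Gamma\le\sum_y\prod_ig_{\rho_i}(Q_u,y)^{v_i/v}\le e^{-\sum_i(v_i/v)\beta_i}.$$

Since $\beta_1\le\beta_2$, it suffices to show $v_2/v\ge\nu_2$, which follows from $\theta_1\le\theta_2$.

If no slot is occupied, then $\theta_1=\theta_2=1$. Otherwise, let $k\ge2$ slots be empty. Let $A$ be the sum of $L_m^\eta$ over the occupied slots, and let $A'$ be that sum without its largest term. By Lemma 1, $w^{(i)}$ equals the distribution $p\propto Z_i^\eta$ unless an entry of $p$ exceeds $1-s_i$. Such an entry must belong to an occupied slot, since $k\ge2$. In that case it is lowered to $1-s_i$, and the other entries are scaled to total $s_i$. Therefore

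$$\theta_i=\max\Big\{\frac{kB_i^\eta}{kB_i^\eta+A},\ \frac{s_i\,kB_i^\eta}{kB_i^\eta+A'}\Big\}.$$

Now $B_1\le B_2$ and $s_1\le s_2$ give $\theta_1\le\theta_2$.

**Step 5: the moments.** With these choices, (9) yields, for $t\le N$,

$$\sum_{y^t}\Psi\le(4J)^{1/\eta}e^{O(\eta N)}=e^{O(\sqrt N\log N)}.$$

Let $\Lambda=\sum_mL_m$ and $\Lambda'=\Lambda-\max_mL_m$. Fix $i$ and write $z=Z_i$. By (8) and the two empty slots, $\Lambda\le\sum_jz_j-B_i$. Since $z_{(1)}$ is either $B_i$ or the likelihood of a message, this gives $\Lambda'\le\sum_jz_j-z_{(1)}$. Hence $\Lambda\le Jz_{(1)}$ and $\Lambda'\le Jz_{(2)}$. By (6),

$$\mathbb E[\varepsilon_t^{s_i}]=\frac1M\sum_{y^t}\Lambda^{1-s_i}(\Lambda')^{s_i}\le JM^{\rho_i}e^{-t\beta_i}\sum_{y^t}\Psi.$$

This proves (2). ∎

### C. Proof of Proposition 2

Take $M=\lceil e^{\ell R}\rceil$ and $N=\lfloor K\ell\rfloor$. Put $G=\beta_1-\rho_1R$, and fix $0<T<(G-\gamma)/s_1$. Stop at $\ell$ if $\varepsilon_\ell\le e^{-\ell T}$, and at $N$ otherwise. By (2) and Markov's inequality, for large $\ell$,

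$$\mathsf P(\tau>\ell)\le e^{-\ell(G-s_1T)+o(\ell)}\le e^{-\gamma\ell}.$$

The error probability is at most

$$e^{-(1-s_1)\ell T}\,\mathbb E[\varepsilon_\ell^{s_1}]+\mathbb E[\varepsilon_N^{s_2}].$$

Its exponent is at least $\min\{G+(1-s_1)T,\ K\beta_2-\rho_2R\}$. Let $T\uparrow(G-\gamma)/s_1$. ∎

### D. Proof of Proposition 3

Padding the code to length $\lfloor K\ell\rfloor$ gives $E\le K\bar E(R/K)$. We turn to (5).

**Two messages.** Let $\mathcal A$ be the set of $(a,b)$ with $(1-s)a+sb\ge\mu(s)$ for all $s\in[0,1]$. Let $V,V'$ be the output laws of two feedback strategies over $n$ uses. We claim that, for fixed $(a,b)\in\mathcal A$,

$$\sum_{y^n}\min\{e^{na}V(y^n),\ e^{nb}V'(y^n)\}\ge e^{-O(\sqrt n)}.\tag{10}$$

This is trivial for $n=0$. Otherwise take $\eta=n^{-1/2}$ and

$$\Theta_t=1\big/S\big(e^{-ta}/V(y^t),\ e^{-tb}/V'(y^t)\big).$$

If the current weights are $(1-s,s)$ and the next inputs are $x,x'$, Lemma 1 gives

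$$\sum_y\Theta_{t+1}\ge\Theta_t\,e^{(1-s)a+sb-O(\eta)}\sum_yP_x(y)^{1-s}P_{x'}(y)^s\ge\Theta_t\,e^{-O(\eta)}.$$

Since $\Theta_0=2^{-1/\eta}$ and $\Theta_n$ is at most the minimum in (10), the claim follows.

**Splitting the block.** Fix $\alpha\in(0,1]$ and $r>0$ with $\alpha r\le R$. Put $n_1=\lfloor\alpha\ell\rfloor$ and $n_2=\ell-n_1$, padding the code if it stops early. Given $U$ and $y^{n_1}$, order the messages by likelihood. Let $V_k$ be the law of the next $n_2$ outputs under the $k$th message. Let $D_k$ be the event that this message is decoded by time $\ell$. By (10),

$$e^{n_2a}L_{(k)}V_k(D_k^c)+e^{n_2b}L_{(k+1)}V_{k+1}(D_k)\ge L_{(k+1)}e^{-o(\ell)}.$$

Sum over $k<M$ and $y^{n_1}$, divide by $M$, and average over $U$. The likelihoods on the right sum to the least error probability at time $n_1$. Since $M\ge e^{n_1r}$,

$$e^{n_2a}(\epsilon+e^{-\gamma\ell})+e^{n_2b}\epsilon\ge e^{-n_1\bar E(r)-o(\ell)}.$$

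As $E>\gamma$, either $\gamma\le\alpha\bar E(r)+(1-\alpha)a$ or $E\le\alpha\bar E(r)+(1-\alpha)b$.

**Separation.** It follows that the convex set

$$\{\alpha(r,d,d)+(1-\alpha)(0,a,b):\ 0<\alpha\le1,\ r>0,\ d\ge\bar E(r),\ (a,b)\in\mathcal A\}$$

contains no point strictly below $(R,\gamma,E)$ in all three coordinates. Separate it from that open orthant, and consider $\alpha=1$ and $\alpha\downarrow0$. We obtain a nonzero vector $(\rho,s',s)\ge0$ with

$$\rho R+s'\gamma+sE\le\min\{\rho r+(s'+s)\bar E(r),\ s'a+sb\}$$

for all $r>0$ and $(a,b)\in\mathcal A$. The choice $(a,b)=(0,C_1)$ shows that $s>0$. Normalizing $s'+s=1$ and taking infima gives (5). ∎

### E. Proof of Fact 2

Put $\mu_*=\mu(1/3)$ and $d=\mu'(1/3)>0$. Consider three feedback strategies over $n$ uses, with likelihoods $V_1,V_2,V_3$. Let $\sigma\le n$ be the first $t$ with $\log(V_{(1)}/V_{(2)})\ge(n-t)d$. Positivity makes the overshoot $O(1)$.

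At every step two of the three inputs agree, so $\sum_y(P_{x_1}P_{x_2}P_{x_3})^{1/3}\ge e^{-\mu_*}$. Therefore

$$\sum_{y^\sigma}e^{\sigma\mu_*}(V_1V_2V_3)^{1/3}\ge1.$$

From time $\sigma$, apply (10) to the two leading messages with $(a,b)=(\mu_*+2d/3,\ \mu_*-d/3)$. This pair lies in $\mathcal A$, because it describes the tangent to $\mu$ at $2/3$. With $k=n-\sigma$, both $V_{(1)}e^{-ka}$ and $V_{(2)}e^{-kb}$ are within a constant factor of

$$V_{(1)}^{1/3}V_{(2)}^{2/3}e^{-k\mu_*}\ge(V_1V_2V_3)^{1/3}e^{-k\mu_*}.$$

The median likelihood at time $n$ is at least the smaller likelihood of these two messages. Hence

$$\sum_{y^n}V_{(2)}\ge e^{-n\mu_*-O(\sqrt n)}.$$

The left side is a lower bound on the sum of the three error probabilities of any decoder.

Let $r^*=E_0'(\rho^*)$. For $r\ge r^*$ we have $E_{sl}(r)=E_{sp}(r)$, and Fact 1 applies. For $r<r^*$, put $n_1=\lfloor nr/r^*\rfloor$. Given $U$ and $y^{n_1}$, apply the three-message bound to every three consecutive messages in likelihood order. Summing gives

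$$3\epsilon\ge e^{-(n-n_1)\mu_*-o(n)}\ \mathbb E_U\Big[\frac1M\sum_{y^{n_1}}\sum_{k\ge3}L_{(k)}\Big].$$

The bracket is the least error probability for lists of size two. By Fact 1 at rate $r^*$, it is at least $e^{-n_1(\mu_*-\rho^*r^*)-o(n)}$. The total exponent is $\mu_*-\rho^*r=E_{sl}(r)$. ∎

### F. Proof of Theorem 2

The maxima $E_0$ and $\mu$ need not be concave. The next lemma provides the substitute we need.

**Lemma 2.** *On a positive DMC, let $(f,T)$ be $(E_0,1)$ or $(\mu,1/2)$. There is $z_0\in(0,1/3]$ with the following properties.*

1. *On $[0,z_0]$, $f=\hat f$ and $f$ is strictly increasing. On $(0,z_0]$, $f(z)/z$ is strictly decreasing.*
2. *For $z_1\in(0,z_0]$ and $z_2\in(0,T]$, $f$ lies on or above its chord between $z_1$ and $z_2$.*

*Proof.* Write $f=\max_kf_k$ as in its definition. The parameter $k$ ranges over a compact set, $f_k(z)$ is jointly continuous, and $f_k(0)=0$. Each $f_k$ is zero or strictly concave. For $\mu$ this follows from Hölder's inequality. For $E_0$ it holds because $f_k$ is concave, analytic and bounded on $[0,\infty)$. Thus $f(z)/z$ is nonincreasing, and it is strictly decreasing on $(0,T]$.

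The function $f$ is first-order definable in the real field with exponentiation. This structure is o-minimal [19]. In such a structure, the domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^2$ with second derivative of constant sign [20, Chapters 3 and 7]. Near zero this sign cannot be positive, because $f(z)/z$ decreases. So $f$ is concave on some $[0,a]$ with $a\le T$, and smooth in its interior.

For small $z_1$ we have $f'(z_1)>f(a)/a>0$. The tangent at $z_1$ has nonnegative intercept. It majorizes $f$ on $[0,a]$ by concavity, and beyond $a$ because there $f(z)\le zf(a)/a$. This proves property 1.

Property 2 is immediate if $z_2\le a$. For $z_2\in[a,T]$, let $k$ be optimal at $z_2$. Strict concavity and compactness give $\Delta>0$, independent of $z_2$ and $k$, such that

$$f_k(a/2)\ge\frac a{2z_2}f(z_2)+\Delta.$$

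Choose $z_0<a/2$ so that $f\le\Delta$ on $[0,z_0]$. At $a/2$, the chord is at most $f(z_1)+\frac a{2z_2}f(z_2)\le f_k(a/2)$. Concavity of $f$ on $[z_1,a/2]$ and of $f_k$ on $[a/2,z_2]$ finishes the proof. ∎

Take $z_0$ valid for both functions, and put $\beta_0=\min\{E_0(z_0),\mu(z_0)\}$. For $0<\beta\le\beta_0$, define $\rho[\beta],s[\beta]\in(0,z_0]$ by $E_0(\rho[\beta])=\mu(s[\beta])=\beta$. Let

$$h(\beta)=\frac{\beta-\rho[\beta]R-\gamma}{s[\beta]},\qquad h^*=\sup_{0<\beta\le\beta_0}h(\beta).$$

**Only small parameters matter.** We claim that there is $\gamma_0>0$, depending only on the channel, with the following property. If $\gamma<\gamma_0$, $\rho\ge0$, $s\in(0,1]$ and $\gamma+\rho R<\beta\le\min\{\hat E_0(\rho),\hat\mu(s)\}$, then

$$\frac{\beta-\rho R-\gamma}s\le h^*.\tag{11}$$

If $\beta\le\beta_0$, then $\rho\ge\rho[\beta]$ and $s\ge s[\beta]$, so (11) holds.

Suppose $\beta>\beta_0$. Then $\rho>\rho[\beta_0]$ and $s>s[\beta_0]$. Concavity of the envelopes gives

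$$\beta/\rho\le c_0:=\beta_0/\rho[\beta_0],\qquad\beta/s\le d_0:=\beta_0/s[\beta_0].$$

Hence $R<c_0$, and the left side of (11) is at most $d_0(1-R/c_0)$. Let $c'>c_0$ and $d'>d_0$ be the corresponding ratios at $\beta_0/2$. Then

$$h(\beta_0/2)=d'(1-R/c')-\gamma/s[\beta_0/2].$$

The claim therefore holds with

$$\gamma_0=s[\beta_0/2]\min_{0\le r\le c_0}\big[d'(1-r/c')-d_0(1-r/c_0)\big]>0.$$

Now let $0<\gamma<\min\{\gamma_0,E_r(R)\}$. Apply (11) with $\rho$ attaining $E_r(R)$, $\beta=E_0(\rho)$ and $s=1/2$. This gives $h^*>0$. Comparing (11) with (3) then gives $F(R,\gamma)=\gamma+h^*$.

**Upper bound.** Use Proposition 3 with $\bar E=E_{sp}$. An affine majorant $\rho\mapsto d+\rho r$ of $E_0$ has $r\ge0$ and $E_{sp}(r)\le d$. Hence $\inf_{r>0}[E_{sp}(r)+\rho r]\le\hat E_0(\rho)$. By (5) and (11), every achievable $E>\gamma$ is at most $\gamma+h^*$. The first assertion of Proposition 3 gives the deadline term.

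**Lower bound.** For $0<\beta\le\beta_0$ and $0<\rho_2\le1$, the pairs $(\rho[\beta],s[\beta])$ and $(\rho_2,1/2)$ satisfy (A). The condition on $E_0$ is property 2 of Lemma 2.

For the condition on $\mu$, note that $\beta_1,\beta_2\le E_0(1)\le\mu(1/2)$. So the chord of $\mu$ from $s[\beta]$ to $1/2$ is nondecreasing, and its value at $s_\lambda$ is at least $\beta_\lambda$. By Lemma 2, $\mu$ lies above this chord.

Apply Proposition 2, and optimize separately over $\rho_2$ and over those $\beta$ with $h(\beta)>0$. ∎

### G. Proof of Theorem 1

First let the channel be positive. If $\beta=\min\{E_0(\rho),\mu(s)\}$, then $\rho\ge\beta/C$ and $s\ge\beta/C_1$, so $(\beta-\rho R)/s\le E_B(R)$. Equality is approached at $(\rho[\beta],s[\beta])$ as $\beta\downarrow0$. Hence $F(R,0)=E_B(R)$.

As a supremum of functions continuous in $\gamma$, $F$ satisfies

$$\liminf_{\gamma\downarrow0}F(R,\gamma)\ge E_B(R).\tag{12}$$

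The lower bound now follows from Theorem 2 and monotonicity in $\gamma$.

If $C_1=\infty$, use common randomness to replace each output, with probability $\delta$, by a uniform symbol. Both terminals then see the positive channel $(1-\delta)P_x+\delta/|\mathcal Y|$. As $\delta\downarrow0$, its capacity and random coding exponent converge to those of the original channel, and its value of $C_1$ tends to infinity. This gives the lower bound.

For the converse, the codes of Definition 2 have $\mathbb E\tau\le(1+K\delta)\ell$. So Fact 3 gives $\mathcal E(R,0,K)\le E_B(R)$. If $R/K>R_{cr}$, padding and Fact 1 give $\mathcal E(R,0,K)\le KE_{sp}(R/K)=KE_r(R/K)$. ∎

### H. Proofs of Theorem 3 and Corollary 1

For $0<\rho\le\rho^*$, let $s(\rho)\in(0,1/3]$ solve $\mu(s)=E_0(\rho)$. Any two pairs $(\rho,s(\rho))$ satisfy (B).

Suppose $\rho\ge0$, $s\in(0,1]$ and

$$\gamma+\rho R<\beta\le\min\{E_0(\rho),\mu(s),\mu(1/3)\}.\tag{13}$$

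Then $\rho'=E_0^{-1}(\beta)$ satisfies $\rho'\le\min\{\rho,\rho^*\}$ and $s(\rho')\le s$. So (13) forces $\gamma<E_{sl}(R)$. Moreover, replacing $(\rho,s)$ by $(\rho',s(\rho'))$ does not decrease $(\beta-\rho R-\gamma)/s$. For $0<\gamma<E_{sl}(R)$ it follows that

$$F(R,\gamma)=\gamma+\sup_{0<\rho\le\rho^*}\frac{E_0(\rho)-\rho R-\gamma}{s(\rho)}>\gamma.$$

Proposition 2, optimized separately over the two pairs, gives the lower bound in this range.

For the upper bound, apply Proposition 3 with $\bar E=E_{sl}$. Here $\hat\mu=\mu$, and concavity of $E_0$ gives

$$\inf_{r>0}[E_{sl}(r)+\rho r]\le\min\{E_0(\rho),\mu(1/3)\}.$$

If $E>\gamma$ is achievable, the parameters in (5) therefore satisfy (13), and $E\le F(R,\gamma)$. Proposition 3 also gives $E\le KE_{sl}(R/K)$.

At $\gamma=E_{sl}(R)$, (13) is impossible, so $\mathcal E\le E_{sl}(R)$. Monotonicity extends this to larger $\gamma$. The value $E_{sl}(R)$ is achieved by always stopping at $\ell$, using (2) and $\mathbb E\varepsilon_\ell\le\mathbb E[\varepsilon_\ell^{s_1}]$. The case $\gamma=0$ follows from (12), Fact 3 and the first assertion of Proposition 3. This proves Theorem 3.

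Condition (4) restates $KE_{sl}(R/K)\ge E_B(R)$. For the last assertion of the corollary, put $\bar\rho=\min\{\rho^*,C_1/C\}$. If $KE_0(\bar\rho)\ge C_1$, then for all $R$,

$$KE_{sl}(R/K)\ge KE_0(\bar\rho)-\bar\rho R\ge E_B(R).$$

Suppose instead that $KE_0(\bar\rho)<C_1$. If $\bar\rho=\rho^*$, then (4) fails for small $R$. Otherwise $\bar\rho=C_1/C$, and we take $R=KE_0'(\bar\rho)$. Concavity gives $0<R\le KE_0(\bar\rho)/\bar\rho<C$ and

$$KE_{sl}(R/K)=KE_0(\bar\rho)-\bar\rho R<E_B(R).\qquad∎$$
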